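# On local stopping conditions and the amount of communication in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed model predictive control (DMPC), the subsystems usually stop iterating together, either after a fixed number of iterations or when a network-wide test is passed. We show that on general sparse networks the communication per subsystem must then grow with the size of the network, and that this growth disappears if each subsystem decides for itself when to stop. We present a price-based algorithm with a local stopping condition for linear plants with hard convex constraints. It applies to every network of bounded degree and assumes only uniform centralized stabilizability. For any margin $\delta$, it gives exact constraint satisfaction, recursive feasibility, exponential stability and near-optimal performance on $1-\delta$ times the maximal stabilizable set. With $M$ subsystems, the average number of communication rounds per sample is $O(\delta^{-2})$, independently of $M$. The fraction of subsystems still running after $k$ rounds then decays as $e^{-\Omega(\delta k)}$, and the last one stops after $O(\delta^{-2}+\delta^{-1}\log M)$ rounds. For large networks, all three bounds are optimal up to constants, even among controllers that know the whole model and only have to keep the next state feasible.

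**Index terms.** Distributed model predictive control, stopping condition, feasibility, communication complexity.

## I. Introduction

Optimization-based DMPC spends its communication on solving a centralized problem by a distributed algorithm. Giselsson and Rantzer [1] asked how early that algorithm can be stopped without losing feasibility, stability and a prescribed performance. They combined a stopping test with adaptive constraint tightening and proved finite termination. Their test involves sums over the whole network, the number of iterations is not bounded, and the recursively feasible set is defined only implicitly.

Later work follows two lines. The first treats general constrained plants. It provides iteration bounds or robustness to inexact solutions [2]–[4], with constants that depend on the plant as a whole, or local tests whose outcomes are collected globally [5]. The second line obtains communication that is independent of the network size by restricting the problem, to localized closed-loop responses in [6] and to unconstrained plants on graphs of subexponential growth in [7]. Results from distributed computing suggest that some restriction is needed. Max-min linear programs can be approximated arbitrarily well in a bounded number of rounds on graphs of slow growth, but not on all graphs of bounded degree [8]. General approximation schemes for packing and covering programs use a logarithmic number of rounds [9].

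This paper shows that a bound on the degree is the only restriction on the graph that is needed, provided that the subsystems may stop at different times. It also determines how much communication is required. Let the controller be responsible for $1-\delta$ times the largest set on which a centralized controller can work. In the worst case over plants and states, we obtain the following.

| Quantity | Algorithm 1 | Any deterministic controller |
|---|---|---|
| Rounds, averaged over subsystems | $O(\delta^{-2})$ | $\Omega(\delta^{-2})$ |
| Fraction running after $k\ge C\delta^{-2}$ rounds | at most $e^{-\delta k/C}$ | at least $e^{-C\delta k}$ |
| Rounds of the last subsystem, $M\ge e^{C/\delta}$ | $O(\delta^{-1}\log M)$ | $\Omega(\delta^{-1}\log M)$ |

For fixed small $\delta$, the total number of rounds spent by the subsystems is thus linear in $M$. Every scheme with a common stopping time needs order $M\log M$.

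Several ingredients have precedents. The averaged measure is the node-averaged complexity of [10], which is known to be smaller than the worst-case complexity for some combinatorial problems [11]. Solving most of an instance first and continuing on the remainder resembles graph shattering [12], and local solutions are averaged in [8], [9]. Our price iteration is a dual extrapolation method [13] built on Sherman's area convexity [14], see also [15]. The version given here has explicit steps and needs no global normalization. We scale the dynamics as in [16], treat optimization errors as disturbances as in [3], and use relaxed dynamic programming [17]. Convexity is used in [18] to treat MPC without terminal conditions on nearly maximal sets.

Section II states the problem. Section III gives the stopping condition and its guarantees, Section IV proves the lower bounds, and Section V concludes. The longer proofs for Section III are in the Appendix.

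## II. Problem setup and preliminaries

The subsystems $i=1,\dots,M$ are the nodes of an undirected graph, and $\mathcal N_i$ consists of $i$ and its neighbors. The dynamics are
$$x^i_{t+1}=\sum_{j\in\mathcal N_i}\big(A_{ij}x_t^j+B_{ij}u_t^j\big),\qquad x_0=\bar x, \tag{1}$$
or $x_{t+1}=Ax_t+Bu_t$. The constraints are $(x^i,u^i)\in\mathcal Z_i=\mathcal X_i\times\mathcal U_i$, where the sets are compact and convex. Their products over $i$ are denoted $\mathcal Z$, $\mathcal X$ and $\mathcal U$. The stage cost is
$$\ell(x,u)=\tfrac12\sum_i\big((x^i)^TQ_ix^i+(u^i)^TR_iu^i\big).$$

Let $V_\infty^\delta(\bar x)$ be the infimum of $\sum_{t\ge0}\ell(x_t,u_t)$ over the trajectories of (1) that stay in $(1-\delta)\mathcal Z$. Put $V_\infty=V_\infty^0$ and $\mathbb X_\infty=\{V_\infty<\infty\}$. By scaling, $\{V^\delta_\infty<\infty\}=(1-\delta)\mathbb X_\infty$. The closed-loop cost of a feedback law $\nu$ is denoted $V_{\infty,\nu}$.

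Communication takes place in synchronous rounds, in which each subsystem may send one message to each neighbor. Initially, subsystem $i$ knows only the part $\bar x^i$ of the state. We write $T_i(\bar x)$ for the number of rounds after which it fixes its input. In our algorithm it also stops sending and relaying messages at that time.

### A. Notation

The Euclidean norm is $\|\cdot\|=\|\cdot\|_2$, and $\Pi_{\mathcal Y}$ is the Euclidean projection onto $\mathcal Y$. The set of subsystems within distance $k$ of $i$ is $\mathcal B(i,k)$. The gauge of the constraint set is $g(y)=\min\{s\ge0: y\in s\mathcal Z\}$.

An *$\omega$-trajectory* from $\bar x$ is a sequence $y_\tau=(z_\tau,v_\tau)$ with $z_0=\bar x$ and $z_{\tau+1}=\omega(Az_\tau+Bv_\tau)$.

### B. Definitions and assumptions

**Assumption 1.** There are constants $\Delta\ge2$, $\bar n,a,\Gamma\ge1$, $\rho,q\in(0,1]$ and $\lambda\in(0,1)$ such that:

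1. $|\mathcal N_i|\le\Delta$, $\dim(x^i,u^i)\le\bar n$, $\|[A_{ij}\ B_{ij}]\|\le a$ and $qI\preceq Q_i,R_i\preceq I$.
2. $\{y:\|y\|_\infty\le\rho\}\subseteq\mathcal Z_i\subseteq\{y:\|y\|\le1\}$.
3. From every state $w$ there is a state and input trajectory $\phi_t[w]$ of (1), not necessarily satisfying the constraints, with $\|\phi_t[w]\|_p\le\Gamma\lambda^{2t}\|w\|_p$ for $p=2$ and $p=\infty$.

The last item is a centralized stabilizability condition. The trajectories $\phi$ need no sparsity and are used only in the analysis. The assumption implies that $\mathbb X_\infty$ contains every state that can be steered to the origin asymptotically within the constraints. Below, $C$ denotes numbers that depend only on the constants in Assumption 1.

Put
$$\kappa=\Gamma\max\{1/\rho,1/\sqrt q\},\qquad\theta=1+\frac{1-\lambda}{2\kappa},\qquad d=\max\{(\Delta+1)\bar n,\,2a\}.$$
Then $\theta\le\min\{3/2,1/\lambda\}$ and $d\geq 3$. For $1\le\omega\le\theta$, the sequence $\phi^\omega_t[z]=\omega^t\phi_t[z]$ is an $\omega$-trajectory from $z$. For every $y=(z,v)$ it satisfies
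$$\begin{aligned}g(\phi_t^\omega[z])&\le\kappa\lambda^t\|z\|_\infty\le\kappa\lambda^tg(y),\\ \sqrt{\ell(\phi^\omega_t[z])}&\le\kappa\lambda^t\min\big\{\|z\|,\sqrt{\ell(y)}\big\}.\end{aligned}\tag{2}$$

The only design parameter is $\delta\in(0,1/2]$. It determines
$$\eta=\frac{\delta(\theta-1)}{16},\qquad\omega=1+\eta,\qquad\epsilon=\frac{\eta(\theta-1)}{20}.$$
The horizon $N$ is the smallest integer with $\theta^{N-2}\ge1+10/\eta$. Thus $N=O(\log(1/\delta))$. Bernoulli's inequality also gives the cruder bound $N\le3+1/(2\epsilon)\le1/\epsilon$.

A *plan* is a sequence $\mathbf y=(y_0,\dots,y_{N-1})$ with $y_\tau=(z_\tau,v_\tau)\in\mathcal Z$ and $z_0=\bar x$. Its cost is $f(\mathbf y)=\sum_\tau\ell(y_\tau)$. Its residual $\mathbf{Ey}$ consists of the vectors
$$r_\tau=\omega(Az_{\tau-1}+Bv_{\tau-1})-z_\tau,\qquad\tau=1,\dots,N-1.$$
The controller works on the problem
$$V_N(\bar x)=\min\{f(\mathbf y):\mathbf y\text{ is a plan and }\mathbf{Ey}=0\},\tag{3}$$
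whose feasible set of initial states is denoted $\mathbb X_N$. As in [1], no terminal cost or terminal set is used.

The set of plans is a product of convex sets $\mathcal Y_b$, one for each block $b=(i,\tau)$, and each $\mathcal Y_b$ lies in the unit ball. We index the scalar rows of $\mathbf E$ by $c$ and write $c\sim b$ if block $b$ appears in row $c$. The rows that form $r^i_\tau$ belong to subsystem $i$. Each row has at most $d$ blocks, each block appears in at most $d$ rows, and $\|\mathbf E_{cb}\|\le d$. In particular, $\|\mathbf E\|\le d^2$.

## III. Local stopping condition

### A. Main ideas

The construction has three steps. We first identify how accurate a plan must be. We then give an iteration that reaches this accuracy at all but exponentially few subsystems. Finally, we let those few continue without invalidating the decisions of the others.

**Definition 1.** A plan for $\bar x\in\mathbb X_N$ is *accurate* if
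$$\|\mathbf{Ey}\|_\infty\le2\epsilon,\qquad\|\mathbf{Ey}\|\le2\epsilon\sqrt{V_N(\bar x)},\qquad\sqrt{f(\mathbf y)}\le(1+2\epsilon)\sqrt{V_N(\bar x)}.$$

The factor $\omega>1$ in (3) acts as a constraint tightening. The true successor state is $1/\omega$ times the predicted one, and this margin absorbs both the residual and the truncation of the horizon. The next two lemmas, proved in Appendices A and B, make this precise.

**Lemma 1.** Let $\epsilon_0\in(0,1]$ and $1\le\omega_1\le\omega_2\le\theta$ satisfy $\omega_2/\omega_1\le1+\epsilon_0(\theta-1)/2$, and let $\theta^J\ge1+1/\epsilon_0$. For every $\omega_1$-trajectory $y_0,\dots,y_J$ there is an infinite $\omega_2$-trajectory $y'$ from the same state with
$$\sup_\tau g(y'_\tau)\le(1+\epsilon_0)\max_{\tau\le J}g(y_\tau),\qquad\sum_\tau\ell(y'_\tau)\le(1+\epsilon_0)^2\sum_{\tau\le J}\ell(y_\tau).$$

**Lemma 2.** If $\mathbf y$ is an accurate plan for $\bar x\in\mathbb X_N$, then $x^+=A\bar x+Bv_0$ belongs to $\mathbb X_N$ and
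$$V_N(x^+)\le\omega^{-1}V_N(\bar x)-\omega^{-2}\ell(\bar x,v_0).\tag{4}$$

The iteration runs on a set $S$ of active subsystems. It uses the blocks of all $i\in S$ and the rows of those $i$ for which $\mathcal N_i\subseteq S$. Let $f_S$ and $\mathbf E_S$ be the corresponding parts of $f$ and $\mathbf E$.

The iterate is $\zeta=(p,s)$, with a vector $p_b$ for each block and a number $s_c$ for each row. It defines weights $w$, primal variables $\mathbf y$ and prices $\mu$ by
$$\begin{aligned}w_b&=1+\sum_{c\sim b}\cosh s_c,&y_b&=\Pi_{\mathcal Y_b}(p_b/w_b),\\ m_c(\mathbf y)&=d-\tfrac12\sum_{b\sim c}\|y_b\|^2,&\mu_c&=m_c(\mathbf y)\sinh s_c.\end{aligned}\tag{5}$$
Let $F(\zeta)=(-\nabla f_S(\mathbf y)-\mathbf E_S^T\mu,\ \mathbf E_S\mathbf y)$ and $\sigma=1/(13d^3)$. The iteration is
$$\zeta^0=0,\qquad\zeta^{t+1/2}=\zeta^t+\sigma F(\zeta^t),\qquad\zeta^{t+1}=\zeta^t+\sigma F(\zeta^{t+1/2}).\tag{6}$$
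Its output after $k$ iterations is the average $\bar{\mathbf y}$ of the primal variables at $\zeta^{1/2},\dots,\zeta^{k-1/2}$. One evaluation of $F$ takes three rounds, in which neighbors exchange $s$, $\mathbf y$ and $\mu$.

The prices grow exponentially with the accumulated residual, and the primal step is short where the prices are high. This gives the following estimate, proved in Appendix C.

**Lemma 3.** For every $S$, every $k\ge1$ and every $\mathbf y^*$ on $S$ with $y_b^*\in\mathcal Y_b$ and $\mathbf E_S\mathbf y^*=0$,
$$\sigma k\big(f_S(\bar{\mathbf y})-f_S(\mathbf y^*)\big)+\sum_c\Big(\cosh\big(\sigma k(\mathbf E_S\bar{\mathbf y})_c\big)-1\Big)\le d\|\mathbf y^*\|^2 .$$

The number of rows with residual above $\epsilon$ therefore decays exponentially in $\epsilon k$. After $O(\epsilon^{-2})$ iterations these rows are so rare that even their neighborhoods of radius $O(1/\epsilon)$ cover only a small part of the network. That radius leaves room to interpolate slowly between the current plan and one computed later.

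### B. The stopping condition

For the stages $l=0,1,\dots$ let
$$D_l=2^l\left\lceil\frac{2d^3}{\epsilon}\right\rceil,\qquad k_l=2^l\left\lceil\frac{20d^4}{q\sigma\epsilon^2}\right\rceil,\qquad\beta_l=\sigma\epsilon k_l .$$

---

**Algorithm 1. Local stopping condition at subsystem $i$**

**Input:** $\bar x^i$. Set $l=0$, $\psi=1$ and $\mathbf y^i=0$.

**Do**

1. With the subsystems that are still active, run $k_l$ iterations of (6) from $\zeta^0=0$. Let $\bar{\mathbf y}^i$ be the local part of the output.
2. Raise an alarm if all neighbors are active and some row $c$ of subsystem $i$ has $|(\mathbf E\bar{\mathbf y})_c|>\epsilon$.
3. Relay alarms for $D_l$ rounds. Set $\chi=\max\{0,1-D/D_l\}$, where $D$ is the distance to the nearest alarm along active subsystems, and $D=\infty$ if no alarm is received.
4. Set $\mathbf y^i\leftarrow\mathbf y^i+\psi(1-\chi)\bar{\mathbf y}^i$, then $\psi\leftarrow\psi\chi$ and $l\leftarrow l+1$.

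**Until** $\chi=0$.

**Output:** the first input $v_0^i$ of $\mathbf y^i$.

---

A subsystem far from all alarms stops. One that is closer commits part of its plan and leaves the weight $\psi$ for later stages. Stage $l$ takes at most $1+6k_l+D_l\le7k_l$ rounds, the first of which announces who is active. We allot exactly $7k_l$ rounds to it.

Each subsystem needs its local model, $\delta$, and the constants in Assumption 1. It needs no further knowledge of the graph or of $M$. The algorithm defines a static feedback law, which we denote $\nu$.

The next lemma and theorem are proved in Appendices D and E.

**Lemma 4.** Let $\mathbf y^*$ solve (3). If stage $l$ is run on any active set $S$, then at most $f_S(\mathbf y^*)e^{-\beta_l/2}$ subsystems obtain $\chi>0$.

**Theorem 1.** Under Assumption 1 there is a constant $C$, independent of the graph, $M$ and $\delta$, such that the following holds for every $\bar x\in\mathbb X_N$. Algorithm 1 terminates with an accurate plan, and
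$$\frac1M\sum_{i=1}^MT_i(\bar x)\le\frac C{\delta^2}.\tag{7}$$
Moreover, for every $k\ge C/\delta^2$,
$$\#\{i:T_i(\bar x)>k\}\le\min\{M,V_N(\bar x)\}\,e^{-\delta k/C},\tag{8}$$
$$T_i(\bar x)\le k\quad\text{whenever}\quad|\mathcal B(i,k)|\le e^{\delta k/C}.\tag{9}$$

By (9), all subsystems stop within $O(\delta^{-2}+\delta^{-1}\log M)$ rounds. On graphs of uniformly subexponential growth, the same algorithm stops everywhere after a number of rounds that is independent of $M$.

### C. Feasibility, stability and performance

**Theorem 2.** Under Assumption 1, $(1-\delta)\mathbb X_\infty\subseteq\mathbb X_N$. For every $\bar x\in\mathbb X_N$, the closed loop under $\nu$ stays in $\mathbb X_N$, satisfies all constraints, and obeys
$$\tfrac q2\|x_t\|^2\le V_N(x_t)\le\omega^{-t}V_N(\bar x),\qquad V_{\infty,\nu}(\bar x)\le(1+\delta)V_\infty^\delta(\bar x).\tag{10}$$
The origin is exponentially stable.

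*Proof.* Apply Lemma 1 with $\epsilon_0=\delta/8$, $\omega_1=1$ and $\omega_2=\omega$ to a trajectory in $(1-\delta)\mathcal Z$. The resulting $\omega$-trajectory lies in $\mathcal Z$, so
$$V_N\le(1+\delta/8)^2V_\infty^\delta .$$
This proves the inclusion. Theorem 1 and Lemma 2 give invariance of $\mathbb X_N$, constraint satisfaction and the decay of $V_N$. Summing (4) gives $V_{\infty,\nu}\le\omega^2V_N$, and $\omega^2(1+\delta/8)^2\le1+\delta$ because $\eta\le\delta/32$.

If $\|\bar x\|_\infty\le1/\kappa$, then $\phi^\omega[\bar x]$ is feasible in (3). Hence $V_N(\bar x)\le\kappa^2\|\bar x\|^2/(1-\lambda^2)$ near the origin, and exponential stability follows. ∎

By (8) and (10), the bound on the number of subsystems that go beyond stage 0 also decays exponentially along the closed loop.

To compare the cost with the untightened optimum $V_\infty$, as in [1], we need a bound on the price of tightening that does not depend on $M$. It is proved in Appendix F.

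**Proposition 1.** There is a constant $C_1\geq 1$, depending only on the constants in Assumption 1, such that $V_\infty^{\delta_0/2}(\bar x)\le\delta_0^{-C_1}V_\infty(\bar x)$ for all $\delta_0\in(0,1/2]$ and $\bar x\in(1-\delta_0)\mathbb X_\infty$.

**Corollary 1.** Let $\alpha\in(0,1)$ and $\delta_0\in(0,1/2]$, and choose $\delta=(1-\alpha)\delta_0^{C_1+1}/4$. Then
$$\alpha V_{\infty,\nu}(\bar x)\le V_\infty(\bar x)\qquad\text{for all }\bar x\in(1-\delta_0)\mathbb X_\infty .$$
The average number of rounds is polynomial in $1/\delta_0$ and $1/(1-\alpha)$, and independent of $M$.

*Proof.* Mix trajectories for $V_\infty^{\delta_0/2}$ and $V_\infty$, with weight $2\delta/\delta_0$ on the former. Convexity gives $V_\infty^\delta\le(1+(1-\alpha)/2)V_\infty$. Now use (10) and $(1+\delta)(1+(1-\alpha)/2)\le2-\alpha\le1/\alpha$. ∎

## IV. Lower bounds on communication

The lower bounds hold for a much larger class of controllers.

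**Definition 2.** A deterministic distributed controller is *$\delta$-safe* if, for every $\bar x\in(1-\delta)\mathbb X_\infty$, it returns $u\in\mathcal U$ with $A\bar x+Bu\in\mathcal X$. It may be designed for the particular plant and may use unlimited computation and message sizes. Subsystems may keep relaying messages after fixing their inputs.

We use only one property of such controllers. The state on $\mathcal B(i,k)$ determines whether $T_i\le k$, and in that case it also determines $u^i$.

**Theorem 3.** There is an absolute constant $C_0$ such that the following holds for all $0<\delta\le1/C_0$. The plants in both statements satisfy Assumption 1 with absolute constants.

1. For every integer $k\ge\delta^{-2}$ there is a plant with $M\le e^{C_0\delta k}$ on which every $\delta$-safe controller has $T_i(\bar x)>k$ for some $i$ and some $\bar x\in(1-\delta)\mathbb X_\infty$.
2. There is a plant on which, for every $\delta$-safe controller, some $\bar x\in(1-\delta)\mathbb X_\infty$ gives $T_i(\bar x)>1/(C_0\delta^2)$ for at least $M/10$ subsystems.

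Taking disjoint copies, and choosing the state in each copy separately, gives arbitrarily large examples. In the first case, a fraction at least $e^{-C_0\delta k}$ of the subsystems then needs more than $k$ rounds. This gives the last column of the table in Section I.

### A. A family of test plants

Let $K$ be a matrix with entries in $[-1,1]$ and with $K_{ij}=0$ for $j\notin\mathcal N_i$, on a graph of degree at most four. Subsystem $i$ has one input $u^i\in[-1,1]$, identity cost matrices, and four states with
$$x^{i+}_1=x^{i+}_2=0,\qquad x_3^{i+}=x_1^i,\qquad x_4^{i+}=(Ku)_i-x_2^i .$$
Here the subscripts denote components. The state constraints are $|x_1^i|\le1$, $|x_2^i|\le1$ and $|x_3^i|+|x_4^i|\le1$. Since $A^2=0$, Assumption 1 holds with absolute constants after all variables are scaled by $1/2$.

To a data vector $\xi$ we associate the state $\bar x^i=(1-\delta,\xi_i,0,0)$. Call $\xi$ *solvable* if $\|\xi\|_\infty\le1/2$ and $Ku=\xi$ has a solution with $\|u\|_\infty\le1/2$. Applying this solution and then zero inputs shows that $\bar x\in(1-\delta)\mathbb X_\infty$. On solvable data, a $\delta$-safe controller must therefore return $u$ with
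$$\|u\|_\infty\le1,\qquad\|Ku-\xi\|_\infty\le\delta.\tag{11}$$

We use the existence of cubic expanders [19]. There is $h\in(0,1]$ such that, for every even $n\ge4$, some 3-regular graph $G_n$ on $n$ vertices has at least $h|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$. By the max-flow min-cut theorem, every vector $\xi$ on its vertices with zero sum is the divergence of a flow bounded by $\|\xi\|_\infty/h$.

Put $\gamma=h/4$ and $L=\lfloor\gamma/(200\delta)\rfloor$, and let $\delta$ be so small that $L\ge22$. A *pipe network* is built from $G_n$ as follows. Each vertex becomes a subsystem, called a junction. Each edge is oriented and replaced by a chain of $L$ subsystems, called pipes. The rows of $K$ are:

- At the first pipe of a chain, zero.
- At any other pipe, its input minus the input of the preceding pipe.
- At a junction, the sum of the inputs of the adjacent outgoing pipes minus that of the adjacent incoming pipes.

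There are at most $2nL$ subsystems, and their rows sum to zero. Data will be nonzero only at junctions.

We take $n=2^{r+3}$, so that a ball of radius $r$ in $G_n$ has at most $n/2$ vertices. Let $\xi^\circ$ equal $\gamma$ at every junction. For a vertex $v$, let $\xi^v$ equal $\gamma$ on the ball of radius $r$ around $v$ in $G_n$, and equal the constant that makes the sum zero at the other junctions. Then $\|\xi^v\|_\infty\le\gamma$, so $\xi^v$ is solvable.

### B. The last subsystem

*Proof of Theorem 3, part 1.* Use one pipe network with $r=\lceil k/L\rceil$. It has $M\le2^{r+4}L\le e^{C_0\delta k}$ subsystems, since $k\geq\delta^{-2}$.

Suppose that every subsystem decides within $k$ rounds on every $\xi^v$, and run the controller on $\xi^\circ$. Each subsystem $i$ is within distance $L$ of some junction $v$. The vectors $\xi^\circ$ and $\xi^v$ then agree on $\mathcal B(j,rL)$ for all $j\in\mathcal N_i$, so these subsystems decide as they do on $\xi^v$. Hence row $i$ of (11) holds for $\xi^\circ$.

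Summing over $i$ gives $\gamma n\le2nL\delta\le\gamma n/100$, a contradiction. ∎

### C. The average subsystem

For part 2, we connect a typical subsystem to many pipe networks. A few of them look like $\xi^\circ$ from its position, and a few look like $-\xi^\circ$. It must wait until it has ruled out a true overload in either direction.

*Proof of Theorem 3, part 2.* Let $r=L-11$, $n=2^{r+3}$ and $P=2^L=256n$.

*The plant.* A *site* is a point $v\in\{1,\dots,n\}^P$. A *line* $\Lambda$ is a set of $n$ sites that differ in only one coordinate. Each line carries its own pipe network, whose junctions $(\Lambda,v)$, $v\in\Lambda$, correspond to the vertices of $G_n$ through that coordinate.

Each site $v$ carries a tree of subsystems. It is a complete binary tree of depth $L$, with each of its $P$ leaves extended by a path of $L$ subsystems. The ends of these paths are joined, one each, to the $P$ junctions $(\Lambda,v)$.

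The row of a tree subsystem is its input minus that of its parent, and the row of the root is zero. To the row of each junction we add $\gamma$ times the input of the adjacent path end and $\gamma/20$ times its own input.

Per site there are at least $PL$ tree subsystems and at most $2PL$ others. The trees thus contain at least a third of all subsystems.

*The data.* Give each line $\Lambda$ an independent, uniformly random label $(v,\pm)$ with $v\in\Lambda$, and put the data $\pm\xi^v/2$ on its pipe network. We call such data *typical*. They are solvable with all tree and junction inputs equal to zero.

Now *overload* one line $\Lambda$ by replacing its data with $\xi^\circ/2$. The result is still solvable. Set the inputs to $1/2$ in the trees of the sites of $\Lambda$, and to zero in the other trees and in the pipe network of $\Lambda$. Any other line meets $\Lambda$ in at most one site. If it does meet $\Lambda$, set its junction inputs to $-10/n$, and otherwise set them to zero. The demand left for its pipes has zero sum and is bounded by $\gamma$, so it can be routed with flows of at most $1/4$.

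Let $\bar u_v$ be the mean input that the controller returns in the tree of $v$. By (11), two inputs in one tree differ by at most $4L\delta$. Summing (11) over the pipe network of the overloaded line gives
$$\frac1n\sum_{v\in\Lambda}\bar u_v\ge\frac12-\frac1{20}-\frac{2L\delta}\gamma-4L\delta\ge0.4.\tag{12}$$

*Comparison of the two cases.* Put $k=rL$. Define $U_v^+$ as $\bar u_v$, but with every input not fixed by round $k$ replaced by $+1$. Define $U_v^-$ in the same way with $-1$. Then $-1\le U_v^-\le\bar u_v\le U_v^+\le1$, and $U_v^\pm$ depends only on the data within distance $k$ of the tree of $v$.

A path in the network changes a coordinate of its site along an edge of $G_n$ only by crossing $L$ pipes. Among the junctions of a line $\Lambda\ni v$, the tree of $v$ therefore sees only those within distance $r$ of $v$ in $G_n$. It cannot distinguish an overload of $\Lambda$ from the label $(v,+)$. So (12) implies that, for typical data,
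$$\frac1n\sum_{v\in\Lambda}\mathbb E\big[U_v^+\mid\Lambda\text{ has label }(v,+)\big]\ge0.4 .$$

Let $Y_v$ be $2n/P$ times the number of lines with label $(v,+)$. Averaging over all lines shows that the mean of $\mathbb E[U_v^+Y_v]$ over the sites is at least $0.4$. We have $\mathbb EY_v=1$ and $\operatorname{Var}Y_v\le2n/P=1/128$. Hence
$$\big|\mathbb E[U^+_vY_v]-\mathbb EU_v^+\big|\le\mathbb E|Y_v-1|\le0.1,$$
and the mean of $\mathbb EU_v^+$ is at least $0.3$. The same argument with opposite signs shows that the mean of $\mathbb EU^-_v$ is at most $-0.3$.

The difference $U_v^+-U_v^-$ is twice the undecided fraction of the tree of $v$. For some typical data, at least $30\%$ of the tree subsystems, and so at least $M/10$ subsystems, are therefore undecided after $k\ge L^2/2$ rounds. ∎

**Remark 1.** Theorem 3 counts rounds, and it concerns a sample at which the state is not known in advance, such as the first one. It does not exclude savings from warm starts at later samples. The plant in part 2 is very large, and smaller or more structured networks may need fewer rounds.

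## V. Conclusions

With a local stopping condition, constrained DMPC can be run on any network of bounded degree with an average number of rounds that is independent of the network size. Feasibility, stability and a prescribed performance are retained on $1-\delta$ times the maximal stabilizable set, for any $\delta\in(0,1/2]$. No scheme with a common stopping time has this property. The average stopping time, its tail and its maximum have been determined up to constants.

The constants have not been optimized and are too large for direct use as tuning rules. We do not claim that the dependence on $\alpha$ in Corollary 1 is optimal.

## References

[1] P. Giselsson and A. Rantzer, "On feasibility, stability and performance in distributed model predictive control," arXiv:1302.1974, 2013.

[2] M. Rubagotti, P. Patrinos and A. Bemporad, "Stabilizing linear model predictive control under inexact numerical optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014.

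[3] J. Köhler, M. A. Müller and F. Allgöwer, "Distributed model predictive control: Recursive feasibility under inexact dual optimization," *Automatica*, vol. 102, 2019.

[4] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros and F. Dörfler, "Stability and robustness of distributed suboptimal model predictive control," arXiv:2211.07341, 2022.

[5] A. Bestler and K. Graichen, "Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM," arXiv:1706.09599, 2017.

[6] C. Amo Alonso, J. S. Li, N. Matni and J. Anderson, "Distributed and localized model predictive control. Part II: Theoretical guarantees," arXiv:2203.00780, 2022.

[7] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[8] P. Floréen, P. Kaski, T. Musto and J. Suomela, "Approximating max-min linear programs with local algorithms," arXiv:0710.1499, 2007.

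[9] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, 2016.

[10] L. Feuilloley, "How long it takes for an ordinary node with an ordinary ID to output?" *Theoret. Comput. Sci.*, vol. 811, 2020.

[11] A. Balliu, M. Ghaffari, F. Kuhn and D. Olivetti, "Node and edge averaged complexities of local graph problems," arXiv:2208.08213, 2022.

[12] L. Barenboim, M. Elkin, S. Pettie and J. Schneider, "The locality of distributed symmetry breaking," *J. ACM*, vol. 63, 2016.

[13] Y. Nesterov, "Dual extrapolation and its applications to solving variational inequalities and related problems," *Math. Program.*, vol. 109, 2007.

[14] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *Proc. STOC*, 2017.

[15] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," *Proc. NeurIPS*, 2023.

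[16] B. D. O. Anderson and J. B. Moore, "Linear system optimisation with prescribed degree of stability," *Proc. IEE*, vol. 116, 1969.

[17] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[18] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, 2014.

[19] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

## Appendix

### A. Proof for Lemma 1

We may take $J$ minimal. Put $\bar\omega=\omega_2/\omega_1$, $P_t=\min\{\epsilon_0\theta^t,1+\epsilon_0\}$ and $\pi_t=P_t-P_{t-1}$. The numbers $\pi_1,\dots,\pi_J$ are nonnegative and sum to one. Since $\pi_t\le(\theta-1)P_t$,
$$\frac{\kappa\pi_t}{1-\lambda}\le\frac{P_t}2.\tag{13}$$

For each $t$, consider the $\omega_1$-trajectory that follows $y$ before time $t$ and continues with $\phi^{\omega_1}[z_t]$. Average these with weights $\pi_t$, and multiply step $\tau$ by $\bar\omega^\tau$. This gives the $\omega_2$-trajectory
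$$y'_\tau=\bar\omega^\tau(1+\epsilon_0-P_\tau)y_\tau+\sum_{t=1}^{\min\{\tau,J\}}\bar\omega^t\pi_t\,\phi^{\omega_2}_{\tau-t}[z_t],$$
where the first term is zero for $\tau\ge J$.

Let $\varphi$ be either $g$ or $\sqrt\ell$. Both are sublinear, so (2) gives $\varphi(y'_\tau)\le\sum_{t\le J}K_{\tau t}\varphi(y_t)$, where
$$K_{\tau t}=\bar\omega^t(1+\epsilon_0-P_t)\mathbf 1_{t=\tau}+\kappa\bar\omega^t\pi_t\lambda^{\tau-t}\mathbf 1_{1\le t\le\tau}.$$
Jensen's inequality gives $\bar\omega^t\le1-\epsilon_0/2+\epsilon_0\theta^t/2$. By (13) and the monotonicity of $P_t$, the row and the column with index $t<J$ each have sum at most
$$\bar\omega^t\Big(1+\epsilon_0-\frac{P_t}2\Big)\le\Big(1-\frac{\epsilon_0}2+\frac{P_t}2\Big)\Big(1+\epsilon_0-\frac{P_t}2\Big)\le\Big(1+\frac{\epsilon_0}4\Big)^2\le1+\epsilon_0 .$$
The other row and column sums are at most $\bar\omega^J(1+\epsilon_0)/2$. Minimality of $J$ gives
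$$\bar\omega^J\le1-\epsilon_0/2+\theta(1+\epsilon_0)/2\le2.$$
All row and column sums are thus at most $1+\epsilon_0$. By the Schur test, this bounds the norm of $K$ on $\ell_2$ as well as on $\ell_\infty$. ∎

### B. Proof for Lemma 2

Write $V=V_N(\bar x)$. The sequence
$$\tilde y_\tau=y_\tau+\sum_{t=1}^\tau\phi^\omega_{\tau-t}[r_t],\qquad\tau=1,\dots,N-1,$$
is an $\omega$-trajectory from $z_1+r_1=\omega x^+$. Since $2\epsilon\kappa/(1-\lambda)=\eta/20$, the bounds (2) and Young's convolution inequality give
$$g(\tilde y_\tau)\le1+\frac\eta{20},\qquad\Big(\sum_\tau\ell(\tilde y_\tau)\Big)^{1/2}\le\sqrt{f(\mathbf y)-\ell(y_0)}+\frac\eta{20}\sqrt V .$$
Squaring and using $2\epsilon\le\eta/20$, we get
$$\sum_\tau\ell(\tilde y_\tau)\le\Big(\sqrt{f(\mathbf y)}+\frac\eta{20}\sqrt V\Big)^2-\ell(y_0)\le\Big(1+\frac\eta{10}\Big)^2V-\ell(y_0).$$

Apply Lemma 1 to $\tilde y$ with $\omega_1=\omega_2=\omega$, $\epsilon_0=\eta/10$ and $J=N-2$, and divide the result by $\omega$. This gives an infinite $\omega$-trajectory from $x^+$ whose gauge is at most $(1+\eta/10)(1+\eta/20)/\omega\le1$. Its first $N$ steps are feasible in (3), and its cost is at most
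$$\omega^{-2}\big((1+\eta/10)^4V-\ell(y_0)\big).$$
Since $(1+\eta/10)^4\le\omega$, this proves (4). ∎

### C. Proof for Lemma 3

We drop the index $S$. Define
$$\mathcal L(\mathbf y,\zeta)=\langle p,\mathbf y\rangle-\tfrac12\|\mathbf y\|^2+\sum_cm_c(\mathbf y)\cosh s_c,\qquad H(\zeta)=\max_{y_b\in\mathcal Y_b}\mathcal L(\mathbf y,\zeta).$$
The part of $\mathcal L$ that depends on $\mathbf y$ is $\sum_b(\langle p_b,y_b\rangle-w_b\|y_b\|^2/2)$. The maximizer $\mathbf y$ is therefore given by (5), and every $\hat{\mathbf y}$ with $\hat y_b\in\mathcal Y_b$ satisfies
$$\mathcal L(\hat{\mathbf y},\zeta)\le H(\zeta)-\tfrac12\sum_bw_b\|\hat y_b-y_b\|^2.\tag{14}$$
On this set, $1\le m_c\le d$ and $|m_c(\hat{\mathbf y})-m_c(\mathbf y)|\le\sum_{b\sim c}\|\hat y_b-y_b\|$.

*One iteration.* Write $\zeta,\zeta',\zeta''$ for $\zeta^t,\zeta^{t+1/2},\zeta^{t+1}$, and mark the quantities in (5) in the same way. Put $\varphi_c=\cosh s_c$.

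Both $s_c'$ and $s_c''$ are within $\sigma d^2\le1/2$ of $s_c$. On that interval, $\cosh$ lies between $\varphi_c/2$ and $2\varphi_c$. In particular, $w_b'\ge w_b/2$. For any numbers $t_b$, the Cauchy–Schwarz inequality gives
$$\sum_c\varphi_c\Big(\sum_{b\sim c}t_b\Big)^2\le d\sum_bw_bt_b^2.\tag{15}$$

Let
$$\Psi(\hat\zeta)=H(\hat\zeta)-H(\zeta')-\langle(\mathbf y',\mu'),\hat\zeta-\zeta'\rangle .$$
We show that $\Psi(\zeta'')\le\Psi(\zeta)$. Put $\mathcal D(s,s')=\cosh s-\cosh s'-(s-s')\sinh s'$. Direct substitution gives
$$\begin{aligned}&\mathcal L(\hat{\mathbf y},\hat\zeta)-\mathcal L(\hat{\mathbf y},\zeta')-\langle(\mathbf y',\mu'),\hat\zeta-\zeta'\rangle\\&\quad=\langle\hat p-p',\hat{\mathbf y}-\mathbf y'\rangle+\sum_cm_c(\hat{\mathbf y})\mathcal D(\hat s_c,s'_c)+\sum_c\big(m_c(\hat{\mathbf y})-m_c(\mathbf y')\big)(\hat s_c-s_c')\sinh s'_c .\end{aligned}\tag{16}$$
Define nonnegative numbers by
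$$X^2=\sum_bw_b\|y'_b-y_b\|^2+\sum_c\varphi_c(s'_c-s_c)^2,\qquad U^2=\sum_bw_b\|y''_b-y'_b\|^2,$$
$$X_p^2=\sum_b\|p''_b-p'_b\|^2/w_b,\qquad X_s^2=\sum_c\varphi_c(s''_c-s'_c)^2 .$$
Using (14) at $\zeta$, and (16) with $(\hat{\mathbf y},\hat\zeta)=(\mathbf y',\zeta)$, we get
$$\Psi(\zeta)\ge X^2/4.$$
Using (14) at $\zeta'$, (16) with $(\mathbf y'',\zeta'')$, and (15), we get
$$\Psi(\zeta'')\le-\tfrac14U^2+X_pU+dX_s^2+2\sqrt d\,UX_s\le\big(X_p+2\sqrt d\,X_s\big)^2+dX_s^2 .$$

We now bound $X_s$ and $X_p$ by means of $\zeta''-\zeta'=\sigma(F(\zeta')-F(\zeta))$. Since $s''-s'=\sigma\mathbf E(\mathbf y'-\mathbf y)$, inequality (15) gives $X_s\le\sigma d^{3/2}X$. Next,
$$|\mu_c'-\mu_c|\le\varphi_c\Big(2d|s_c'-s_c|+\sum_{b\sim c}\|y_b'-y_b\|\Big),$$
so $\sum_c(\mu'_c-\mu_c)^2/\varphi_c\le9d^2X^2$. By Cauchy–Schwarz,
$$\big\|(\mathbf E^T(\mu'-\mu))_b\big\|^2\le d^2w_b\sum_{c\sim b}\frac{(\mu_c'-\mu_c)^2}{\varphi_c}.$$
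The gradient of $f$ is 1-Lipschitz in each block, and $w_b\ge1$. Hence
$$X_p\le\sigma(1+3d^{5/2})X\le4\sigma d^{5/2}X.$$
Altogether,
$$\Psi(\zeta'')\le37\sigma^2d^5X^2\le X^2/4\le\Psi(\zeta).$$
This inequality reads
$$H(\zeta'')-H(\zeta)\le\sigma\langle(\mathbf y',\mu'),F(\zeta')\rangle=-\sigma\langle\nabla f(\mathbf y'),\mathbf y'\rangle.\tag{17}$$

*Summation.* We have $H(0)\le\sum_cd$ and $H(\zeta^k)\ge\mathcal L(\mathbf y^*,\zeta^k)$. Since $\mathbf{Ey}^*=0$,
$$\langle p^k,\mathbf y^*\rangle=-\sigma\sum_{t<k}\langle\nabla f(\mathbf y^{t+1/2}),\mathbf y^*\rangle.$$
Summing (17) therefore gives
$$\begin{aligned}&\sigma\sum_{t<k}\langle\nabla f(\mathbf y^{t+1/2}),\mathbf y^{t+1/2}-\mathbf y^*\rangle+\sum_cm_c(\mathbf y^*)(\cosh s^k_c-1)\\&\qquad\le\tfrac12\|\mathbf y^*\|^2+\sum_c\big(d-m_c(\mathbf y^*)\big)\le d\|\mathbf y^*\|^2 .\end{aligned}$$
The lemma follows from the convexity of $f$, the bound $m_c\ge1$ and the identity $s^k=\sigma k\mathbf E\bar{\mathbf y}$. ∎

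### D. Proof for Lemma 4

The restriction of $\mathbf y^*$ to $S$ satisfies all rows of $\mathbf E_S$, and its squared norm is at most $2f_S(\mathbf y^*)/q$. Since $\sigma k_l\ge2d/q$ and $f_S\ge0$, Lemma 3 gives
$$\sum_c\Big(\cosh\big(\sigma k_l(\mathbf E_S\bar{\mathbf y})_c\big)-1\Big)\le2\sigma k_lf_S(\mathbf y^*).\tag{18}$$
We have $\beta_l\ge2^l\cdot20d^4/\epsilon\ge1000$ and $\sigma k_l=\beta_l/\epsilon\le\beta_l^2$. Each alarm contributes at least $\cosh\beta_l-1\ge e^{\beta_l}/4$ to the left side of (18). The number of alarms is thus at most
$$8\beta_l^2e^{-\beta_l}f_S(\mathbf y^*)\le e^{-3\beta_l/4}f_S(\mathbf y^*).$$
Each alarm gives $\chi>0$ to at most $\Delta^{D_l}$ subsystems. Finally, $D_l\ln\Delta\le2^l\cdot3d^4/\epsilon\le\beta_l/4$. ∎

### E. Proof for Theorem 1

Write $V=V_N(\bar x)$. Let $S_l$ be the active set in stage $l$, let $\bar{\mathbf y}^{(l)}$ be the output of (6) in that stage, and let $\chi_l(i)$ be the value of $\chi$ at subsystem $i$.

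*Stopping times.* For every $S$ we have $f_S(\mathbf y^*)\le\min\{V,N|S|/2\}$. Also $N\le1/\epsilon\le e^{\beta_l/4}$. Lemma 4 gives
$$|S_{l+1}|\le Ve^{-\beta_l/2},\qquad|S_{l+1}|\le Me^{-\beta_l/4}.\tag{19}$$
The algorithm therefore terminates, and
$$\frac1M\sum_iT_i\le7k_0+\sum_{l\ge0}7k_{l+1}e^{-\beta_l/4}\le8k_0 .$$
Since $\epsilon$ is a constant multiple of $\delta$, this proves (7).

For $k\ge7k_0$, let $l$ be the last stage scheduled to end by round $k$. Then $7k_l\le k<28k_l$ and $\{i:T_i>k\}=S_{l+1}$. Since $\beta_l/4\ge\sigma\epsilon k/112$, (8) follows from (19).

Stage $l$ restarts from zero and lasts at most $k$ rounds. Hence $\chi_l(i)$ is unchanged if $S_l$ is replaced by $S_l\cap\mathcal B(i,k)$. If $\chi_l(i)>0$, Lemma 4 for this smaller set gives
$$1\le\tfrac12N|\mathcal B(i,k)|e^{-\beta_l/2}.$$
Then $|\mathcal B(i,k)|>e^{\beta_l/4}$, which proves (9).

*The largest residual.* The final plan of subsystem $j$ is a convex combination of its parts of the $\bar{\mathbf y}^{(l)}$, with weights
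$$\pi_l(j)=\chi_0(j)\cdots\chi_{l-1}(j)\big(1-\chi_l(j)\big).$$
The weights are zero after $j$ has stopped. In particular, $\mathbf y$ is a plan.

Fix $i$ and put $\underline\pi_l=\min_{j\in\mathcal N_i}\pi_l(j)$. We bound $\sum_l\underline\pi_l$ by a coupling. Let $W_0,W_1,\dots$ be independent and uniform on $(0,1]$, and let $l_j$ be the first $l$ with $W_l>\chi_l(j)$. Then $\mathbb P(l_j=l)=\pi_l(j)$.

If two neighbors $i$ and $j$ have $l_i,l_j\ge l$, then both belong to $S_l$, and so $|\chi_l(i)-\chi_l(j)|\le1/D_l$. Thus $\mathbb P(l_i\ne l_j)\le\sum_l1/D_l=2/D_0$. It follows that
$$\sum_l\underline\pi_l\ge\mathbb P(l_j=l_i\text{ for all }j\in\mathcal N_i)\ge1-\frac{2\Delta}{D_0}\ge1-\frac\epsilon{d^2}.$$

If $\underline\pi_l>0$, then $\mathcal N_i\subseteq S_l$ and $\chi_l(i)<1$. So $i$ raised no alarm in stage $l$, and its residuals in that stage are at most $\epsilon$ in magnitude. Split each weight as $\underline\pi_l+(\pi_l(j)-\underline\pi_l)$. For every row $c$ of subsystem $i$, this gives
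$$|(\mathbf{Ey})_c|\le\epsilon\sum_l\underline\pi_l+d^2\Big(1-\sum_l\underline\pi_l\Big)\le2\epsilon .$$

*The Euclidean residual and the cost.* Stage 0 uses all rows. From (18), the inequality $\cosh s-1\ge s^2/2$, and Lemma 3,
$$\|\mathbf E\bar{\mathbf y}^{(0)}\|^2\le\frac{4V}{\sigma k_0}\le\epsilon^2V,\qquad f(\bar{\mathbf y}^{(0)})\le\Big(1+\frac{2d}{q\sigma k_0}\Big)V\le(1+\epsilon)^2V .$$
The plans $\mathbf y$ and $\bar{\mathbf y}^{(0)}$ differ only on $S_1$. By (19),
$$\|\mathbf y-\bar{\mathbf y}^{(0)}\|^2\le4NVe^{-\beta_0/2}\le\epsilon^2V/d^4,$$
where we used $4Nd^4/\epsilon^2\le\beta_0^3\le e^{\beta_0/2}$. Since $\|\mathbf E\|\le d^2$ and $\sqrt f$ is 1-Lipschitz, the remaining two conditions of Definition 1 follow. ∎

### F. Proof for Proposition 1

We cut off a trajectory with margin $\delta_0$ away from the subsystems where $\bar x$ is large, and then restore the dynamics in a weighted norm.

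*A weighted right inverse.* For square-summable sequences $y_\tau=(z_\tau,v_\tau)$, let
$$\mathcal Ey=(z_0,\ z_1-Az_0-Bv_0,\ z_2-Az_1-Bv_1,\ \dots).$$
The map $(\mathcal Rr)_\tau=\sum_{t\le\tau}\phi_{\tau-t}[r_t]$ satisfies $\mathcal E\mathcal Rr=r$. It also satisfies $\|\mathcal Rr\|_p\le\Gamma'\|r\|_p$ for $p=2,\infty$, where $\Gamma'=\Gamma/(1-\lambda^2)$.

Put $\gamma_0=\rho/(16\Gamma')$ and $S=\{i:\|\bar x^i\|_\infty>\gamma_0\}$, so that $|S|\le\|\bar x\|^2/\gamma_0^2$. Define the *level* of $(i,\tau)$ as $\operatorname{dist}(i,S)+\tau$, which may be infinite. For $\vartheta>1$, let $\Omega$ multiply the components indexed by $(i,\tau)$ by
$$\min\big\{1,\ \tfrac12\delta_0\,\vartheta^{\operatorname{dist}(i,S)+\tau}\big\}.$$

The operator $\mathcal E$ has bounded entries and boundedly many nonzero entries in each row and column. It couples only levels that differ by at most two. We can therefore choose $\vartheta$, depending only on the constants in Assumption 1, so that
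$$\mathcal G=\Omega^{-1}\mathcal E\Omega-\mathcal E\quad\text{satisfies}\quad\|\mathcal G\|_p\le\gamma_0,\qquad p=2,\infty.$$
Given $r$, set $r^0=r$ and $r^{j+1}=-\mathcal G\mathcal Rr^j$. Since $\gamma_0\Gamma'\le1/2$, the sum $e=\sum_j\mathcal Rr^j$ converges and satisfies
$$(\mathcal E+\mathcal G)e=r,\qquad\|e\|_p\le2\Gamma'\|r\|_p,\qquad p=2,\infty.\tag{20}$$

*The cutoff.* Let $y$ be a trajectory from $\bar x$ in $(1-\delta_0)\mathcal Z$ with finite cost. Then $\mathcal Ey=\mathbf x:=(\bar x,0,\dots)$. Define
$$r=\frac{(I-\frac12\delta_0\Omega^{-1})\mathbf x+\mathcal Gy}{1-\delta_0/2},\qquad y^\circ=(I-\Omega)\frac y{1-\delta_0/2}+\Omega e,$$
with $e$ from (20). The identity $\mathcal E\Omega=\Omega(\mathcal E+\mathcal G)$ gives $\mathcal Ey^\circ=\mathbf x$, so $y^\circ$ is a trajectory from $\bar x$.

The first term in the numerator of $r$ vanishes on $S$ and is bounded by $\gamma_0$ elsewhere. Hence $\|r\|_\infty\le4\gamma_0$ and $\|e\|_\infty\le\rho/2$. The blocks of both $e$ and $y/(1-\delta_0/2)$ thus lie in the sets $(1-\delta_0/2)\mathcal Z_i$. By convexity, so do the blocks of $y^\circ$.

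*The cost.* Let $J=\lceil\ln(2/\delta_0)/\ln\vartheta\rceil$. The vectors $(I-\Omega)y$ and $\mathcal Gy$ have entries bounded by one, and they vanish at levels $J+2$ and higher. At most $|S|(J+2)\Delta^{J+1}$ pairs $(i,\tau)$ have a lower level. With (20), this gives
$$\|y^\circ\|^2\le C\big(|S|(J+2)\Delta^{J+1}+\|\bar x\|^2\big)\le\delta_0^{-C'}\|\bar x\|^2$$
for a constant $C'$, since $\delta_0\le1/2$. The proposition follows from $V_\infty(\bar x)\ge q\|\bar x\|^2/2$. ∎
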